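# Shortest Compact Supports for Approximating the Matérn Correlation: Lower Bounds, Constructions, and High-Dimensional Asymptotics

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how well a Matérn correlation on $\mathbb R^d$, with fixed smoothness and unit scale, can be approximated by stationary correlation functions that vanish beyond distance $a$. Write $a^2=\mu(\mu+d)$. For all $d\ge1$ and $\mu\ge1$, the least $L^1$ error between spectral densities is $e^{-\mu}(1+\mu/d)^{d/2}$, up to factors polynomial in $a$, and an explicit model attains this bound. In contrast, every Gauss hypergeometric correlation of the same smoothness has uniform error at least $\mu^{-1-o(1)}$ as $\mu\to\infty$.

When $\mu\to\infty$ and $\mu/d\to0$, the least uniform error is $\exp\{-(\pi/4+o(1))a^2/d\}$. As $\varepsilon\to0$, the shortest support compatible with uniform error $\varepsilon$ is of order $\sqrt{d\log(1/\varepsilon)}+\log(1/\varepsilon)$, uniformly in $d$. The $\sqrt d$ support of the recently proposed hypergeometric bridge to the Matérn model therefore has the best possible order in the dimension, while its dependence on the accuracy can be improved exponentially.

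## 1. Introduction

The Matérn ($\mathcal{MT}$) model is the usual covariance for Gaussian random fields in geostatistics and computer experiments, but its covariance matrices are dense. Compactly supported substitutes give sparse matrices, and a shorter support gives more zeros. Bevilacqua, Caamaño-Carrillo and Porcu (2022) reparameterized the generalized Wendland ($\mathcal{GW}$) family so that it converges uniformly to $\mathcal{MT}$. Their proof establishes $L^1$ convergence of the spectral densities, and they examine the speed numerically.

Bevilacqua, Caamaño-Carrillo, Faouzi and Emery (2025) built a second bridge from a subfamily $\mathcal H$ of the Gauss hypergeometric ($\mathcal{GH}$) class of Emery and Alegría (2022). Their Proposition 1 shows that the shortest valid support grows like $\sqrt d$ along the $\mathcal H$ bridge and like $d$ along the $\mathcal{GW}$ bridge. This raises the question of how much more another model could gain. We address it by optimizing over all stationary correlation functions with a given support radius.

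We obtain three main results, for fixed smoothness. First, we find the least spectral $L^1$ error in every dimension, up to factors polynomial in the radius. The upper bound comes from an explicit model, built from the boundary member of $\mathcal H$. Its error is exponentially small in the effective shape $\mu$, whereas no choice of shape parameters in the $\mathcal{GH}$ class does better than $\mu^{-1-o(1)}$.

Second, the order $\sqrt d$ cannot be reduced. If the radius is $o(\sqrt d)$, the least uniform error tends to one. If it is asymptotically a multiple of $\sqrt d$, the least spectral error has an explicit limit.

Third, when $\sqrt d\ll a\ll d$, the two errors have different exponents: $a^2/(2d)$ for the spectral error and $\pi a^2/(4d)$ for the uniform error. Both bounds on the latter use the modified Bessel function $K_{i\omega}$ of imaginary order. Its square yields the lower bound, and its zeros are the scales of a Gaussian mixture that yields the upper bound.

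Several earlier results are close to ours. In a fixed dimension, an exponential rate is expected from the classical theory of functions analytic in a strip (Akhiezer, 1956). Carneiro and Littmann (2014, 2017) found the optimal band-limited majorants and minorants of radial mixtures of exponentials and of Gaussians, with errors expressed as series over Bessel zeros. A majorant of the Matérn spectral density defines a compactly supported covariance, but one-sided optimality does not bound either of our errors from below. Ehm, Gneiting and Richards (2004) minimized the curvature at the origin for a given support. This gives a $\sqrt d$ obstruction to matching second derivatives, which uniform approximation does not require. Gneiting (1999) studied mixtures of Euclid's hat as the dimension grows. Gaussian sums for the Matérn model are treated by Tronarp, Karvonen and Särkkä (2018) and in *Sharp Gaussian approximation on the line* (2026), where the budget is the number of terms. Here the budget is the largest scale. To our knowledge, the exponent uniform in $d$ and the constant $\pi/4$ are new.

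Section 2 recalls the models, and Section 3 states the problem and bounds the accuracy of the $\mathcal{GH}$ class. Section 4 treats the spectral error. Section 5 gives the high-dimensional results and the shortest supports, and Section 6 concludes. The Supplementary Material contains the proofs.

## 2. Background: the Matérn and Gauss hypergeometric correlation models

Throughout, $\nu>0$ is fixed, $\kappa=\nu-1/2$ and $\delta=\nu+d/2$. The Matérn scale is one; for scale $\alpha$, replace $a$ by $a/\alpha$. Positive constants $c,C$ may change from line to line and depend only on $\nu$ and on any subscripts. The spectral density of an integrable correlation function $\phi$ is the probability density
$$\widehat\phi(z)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-iz\cdot x}\phi(x)\,dx .$$
We use the same symbol for a radial function and its profile.

**1. The Matérn family.** For a probability measure $G$ on $(0,\infty)$, put
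$$M_G(x)=\int e^{-|x|^2/(4T)}\,G(dT).$$
The Matérn correlation $M=\mathcal{MT}_{\nu,1}$ equals $M_F$, where $F$ is the gamma law with density $f(T)=T^{\nu-1}e^{-T}/\Gamma(\nu)$. It satisfies $M(x)\sim c|x|^{\nu-1/2}e^{-|x|}$ at infinity, and
$$\widehat M(z)=\widehat M(0)(1+|z|^2)^{-\delta},\qquad \widehat M(0)=\frac{\Gamma(\delta)}{\pi^{d/2}\Gamma(\nu)} .$$

**2. The Gauss hypergeometric family.** Let $\gamma\ge\beta>\delta$, $b_1=\beta-d/2$ and $b_2=\gamma-d/2$. With $y=(1-|x|^2/a^2)_+$,
$$\mathcal{GH}_{\delta,\beta,\gamma,a}(x)=\frac{\Gamma(b_1)\Gamma(b_2)\,y^{b_1+b_2-\nu-1}}{\Gamma(b_1+b_2-\nu)\Gamma(\nu)}\;{}_2F_1(b_1-\nu,b_2-\nu;b_1+b_2-\nu;y).\tag{2.1}$$
Positive definiteness on $\mathbb R^d$ requires
$$\beta+\gamma\ge3\delta+\tfrac12\tag{2.2}$$
(Cho and Yun, 2018; Bevilacqua et al., 2025, Theorem 2). For $\beta=\delta+\mu/2$, the choice $\gamma=\beta+1/2$ gives $\mathcal{GW}$, and $\gamma=\beta+d/2+\kappa$ gives $\mathcal H_{\kappa,\mu,a,d}$. The $\mathcal H$ bridge uses the radius
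$$2\left\{\frac{\Gamma(\frac\mu2+\nu)\,\Gamma(\frac{\mu+d}2+\kappa+\nu)}{\Gamma(\frac\mu2)\,\Gamma(\frac{\mu+d}2+\kappa)}\right\}^{1/(2\nu)},$$
which is asymptotic to $\sqrt{\mu(\mu+d)}$ as $\mu\to\infty$, uniformly in $d$.

This suggests measuring every radius on the scale of the shape parameter. From now on, the *effective shape* $\mu>0$ of a radius $a$ is defined by
$$a^2=\mu(\mu+d).\tag{2.3}$$

## 3. The approximation problem and the limits of the Gauss hypergeometric class

Let $\mathcal C_d(a)$ be the set of real continuous positive definite functions $\phi$ on $\mathbb R^d$ with $\phi(0)=1$ and $\phi(x)=0$ for $|x|\ge a$. The least spectral and uniform errors are
$$E_1(a,d)=\inf_{\phi\in\mathcal C_d(a)}\|\widehat\phi-\widehat M\|_1,\qquad E_\infty(a,d)=\inf_{\phi\in\mathcal C_d(a)}\|\phi-M\|_\infty .$$
Averaging over rotations increases neither error, so the infima may be taken over isotropic $\phi$. Both are non-increasing in $a$, and
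$$M(a)\le E_\infty(a,d)\le E_1(a,d).\tag{3.1}$$

The next result is the benchmark for what follows. It covers both bridges and every other choice of the two shape parameters.

**Proposition 1.** *For every $\eta>0$ there is $c_\eta>0$ such that, for all $d\ge1$ and $a>0$, every positive definite model (2.1) satisfies*
$$\|\mathcal{GH}_{\delta,\beta,\gamma,a}-M\|_\infty\ge c_\eta(1+\mu)^{-1-\eta}.$$

## 4. Attaining the optimal spectral rate: the filtered Matérn correlation model

We multiply the Matérn spectral density by a distribution function, chosen so that the product is entire. For $p>\delta$, let
$$\Psi_p(w)=w^{-p}J_p(a\sqrt w/2)^2,\qquad D_p=\int_{-1}^\infty(1+w)^{\delta-1}\Psi_p(w)\,dw .$$
The function $\Psi_p$ is entire and nonnegative on the real line, and $D_p$ is finite because $|J_p|\le1$ on $[0,\infty)$. Define
$$u_p(z)=\frac{\widehat M(z)}{D_p}\int_{-1}^{|z|^2}(1+w)^{\delta-1}\Psi_p(w)\,dw .\tag{4.1}$$
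The *filtered Matérn correlation* $\mathcal{FM}_{\nu,a,d}$ is the correlation whose spectral density is proportional to $u_{\delta+1}$.

Up to a constant, $\Psi_{\delta+1}(|z|^2)$ is the spectral density of $\mathcal H_{\nu+1,1,a,d}$. Starting the integral at $w=-1$ cancels the singularity of $\widehat M$. It also exploits the growth of Bessel functions at imaginary arguments, as Kaiser–Bessel windows do (Lewitt, 1990).

The optimal exponent is
$$\Lambda_d(\mu)=\mu-\frac d2\log\Big(1+\frac\mu d\Big),\qquad\text{which satisfies}\qquad \frac\mu2\le\Lambda_d(\mu)\le\mu .$$

**Theorem 1.** *The function $\mathcal{FM}_{\nu,a,d}$ belongs to $\mathcal C_d(a)$. There is a constant $C$, depending only on $\nu$, such that for all $d\ge1$ and $\mu\ge1$,*
$$a^{-C}e^{-\Lambda_d(\mu)}\le E_1(a,d)\le\|\widehat{\mathcal{FM}}_{\nu,a,d}-\widehat M\|_1\le a^{C}e^{-\Lambda_d(\mu)} .$$

The two bridges were designed to preserve the Matérn variance and microergodic parameter. Imposing this requirement does not change the optimal errors.

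**Proposition 2.** *For every $d\ge1$ and $a>0$, the values $E_1(a,d)$ and $E_\infty(a,d)$ are unchanged if the infima are restricted to isotropic $\phi$ whose zero-mean Gaussian measure is equivalent to that of $M$ on every bounded subset of $\mathbb R^d$.*

## 5. Asymptotic properties in high dimension and the shortest supports

The polynomial factors in Theorem 1 matter when $\mu=O(\log d)$. To cover this range and to study the uniform error, put
$$N=\frac{a^2}{2d}=\frac\mu2\Big(1+\frac\mu d\Big),\qquad T(z)=\frac d{2|z|^2}.$$
Schoenberg (1938) proved that isotropic correlations valid in all dimensions are Gaussian scale mixtures. The following proposition says that, in high dimension, a support constraint amounts to the bound $T\le N$ on the mixing scale.

**Proposition 3.** *For every $\eta>0$ there is $c_\eta>0$ such that the following hold for all $d\ge1$ and $a>0$.*

1. *Every $\phi\in\mathcal C_d(a)$ satisfies $\int_{\{T(z)\ge(1+\eta)N\}}\widehat\phi(z)\,dz\le e^{-c_\eta d}$.*
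2. *For every probability measure $G$ on $(0,N/(1+\eta)]$, some $\phi\in\mathcal C_d(a)$ satisfies $\|\widehat\phi-\widehat M_G\|_1\le3e^{-c_\eta d}$.*

**Theorem 2.** *Let $d\to\infty$.*

1. *If $\mu\to\mu_0\in[0,\infty)$, then*
$$E_1(a,d)\to\frac2{\Gamma(\nu)}\int_{\mu_0/2}^\infty T^{\nu-1}e^{-T}dT .$$
2. *If $\mu\to\infty$ and $\mu/d\to0$, then $-\log E_1(a,d)\sim a^2/(2d)$.*
3. *If $a=o(\sqrt d)$, then $E_\infty(a,d)\to1$.*

The spectral error is thus governed by the gamma mass beyond $N$. The uniform error is exponentially smaller, because rearranging the mass below $N$ can compensate for the missing scales.

**Theorem 3.** *If $\mu\to\infty$ and $\mu/d\to0$, then*
$$-\log E_\infty(a,d)\sim\frac\pi4\,\frac{a^2}d .$$

We can now invert these results. For $j\in\{1,\infty\}$, let $a_j(\varepsilon,d)=\inf\{a:E_j(a,d)\le\varepsilon\}$, and write $L=\log(1/\varepsilon)$.

**Theorem 4.** *Let $\varepsilon\to0$, with $d\ge1$ allowed to depend on $\varepsilon$ in any way.*

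1. *If $\mu_L$ solves $\Lambda_d(\mu_L)=L$, then $a_1\sim\sqrt{\mu_L(\mu_L+d)}$.*
2. *For $\varepsilon$ below a threshold depending only on $\nu$,*
$$c(\sqrt{dL}+L)\le a_\infty\le C(\sqrt{dL}+L).$$
3. *If $L/d\to0$, then $a_1\sim\sqrt{2dL}$ and $a_\infty\sim\sqrt{4dL/\pi}$. If $L/d\to\infty$, then $a_1\sim a_\infty\sim L$.*

By Proposition 1, a model (2.1) with uniform error $\varepsilon$ needs a radius of order at least $\sqrt{dL'}+L'$, where $L'=\varepsilon^{-1+o(1)}$.

**Remark 1.** Sparsity depends on the volume of the support. Part 2 of Theorem 4 remains true if $\{\phi\ne0\}$ may have any shape, provided its volume is at most that of a ball of radius $a$.

## 6. Concluding Remarks

Passing from the $\mathcal{GW}$ bridge to the $\mathcal H$ bridge already achieves the best order in the dimension at a fixed tolerance. The remaining gain concerns the tolerance: essentially $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$, and no further improvement in order is possible. At the given smoothness, this gain requires leaving the $\mathcal{GH}$ class.

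We have not found the leading constant of $a_\infty$ when $L/d$ has a finite positive limit. Also, our two errors compare covariances and spectra, and they do not by themselves control likelihoods or kriging weights on a given design. The model $\mathcal{FM}$ is specified through its spectral density, and its numerical evaluation and finite-sample performance remain to be studied.

## References

Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.

Bevilacqua, M., Caamaño-Carrillo, C., Faouzi, T. and Emery, X. (2025). Parsimonious compactly supported covariance models in the Gauss hypergeometric class: identifiability, reparameterizations, and asymptotic properties. arXiv:2506.13646.

Bevilacqua, M., Caamaño-Carrillo, C. and Porcu, E. (2022). Unifying compactly supported and Matérn covariance functions in spatial statistics. *J. Multivariate Anal.* 189, 104949.

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Ann. Statist.* 47, 828–856.

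Carneiro, E. and Littmann, F. (2014). Extremal functions in de Branges and Euclidean spaces. *Adv. Math.* 260, 281–349.

Carneiro, E. and Littmann, F. (2017). Extremal functions in de Branges and Euclidean spaces, II. *Amer. J. Math.* 139, 525–566.

Cho, Y.-K. and Yun, H. (2018). Newton diagram of positivity for ${}_1F_2$ generalized hypergeometric functions. *Integral Transforms Spec. Funct.* 29, 527–542.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

Ehm, W., Gneiting, T. and Richards, D. (2004). Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.* 356, 4655–4685.

Emery, X. and Alegría, A. (2022). The Gauss hypergeometric covariance kernel for modeling second-order stationary random fields in Euclidean spaces. *Stoch. Environ. Res. Risk Assess.* 36, 2819–2834.

Gneiting, T. (1999). Radial positive definite functions generated by Euclid's hat. *J. Multivariate Anal.* 69, 88–119.

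Lewitt, R. M. (1990). Multidimensional digital image representations using generalized Kaiser–Bessel window functions. *J. Opt. Soc. Amer. A* 7, 1834–1846.

Ogata, H. (2005). A numerical integration formula based on the Bessel functions. *Publ. Res. Inst. Math. Sci.* 41, 949–970.

Prudnikov, A. P., Brychkov, Yu. A. and Marichev, O. I. (1990). *Integrals and Series*, Vol. 3. Gordon and Breach.

Rudin, W. (1970). An extension theorem for positive-definite functions. *Duke Math. J.* 37, 49–53.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39, 811–841.

*Sharp Gaussian approximation on the line* (2026). arXiv:2612.31705.

Stein, M. L. (2004). Equivalence of Gaussian measures for some nonstationary random fields. *J. Statist. Plann. Inference* 123, 1–11.

Tronarp, F., Karvonen, T. and Särkkä, S. (2018). Mixture representation of the Matérn class with applications in state space approximations and Bayesian quadrature. *IEEE Workshop on Machine Learning for Signal Processing*.

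---

# Supplementary Material

## S1. Proofs

### S1.1 Proof of Proposition 1

Let $\phi$ be the model (2.1) and $\varepsilon=\|\phi-M\|_\infty>0$. The hypergeometric series has positive terms, so $\phi\ge0$. Termwise integration and Gauss's summation theorem give, for positive integers $s$,
$$\int_0^\infty x^{2s-1}\phi(x)\,dx=\frac{a^{2s}\Gamma(s)(\nu)_s}{2(b_1)_s(b_2)_s}.$$
The same moment of $M$ is $4^s\Gamma(s)(\nu)_s/2$. The ratio of the two moments, $m_s=(a^2/4)^s/\{(b_1)_s(b_2)_s\}$, therefore satisfies
$$m_s\le m_1^s,\qquad 1-\frac{m_2}{m_1^2}\ge\frac1{b_1+1}.\tag{S1}$$
Splitting the integrals at $X>0$ gives, for $s<k$,
$$|m_s-1|\le C_k\{\varepsilon X^{2s}+X^{2s-2k}(m_1^k+1)\}.\tag{S2}$$

Take $s=1$, $k=2$ and $X^2=(m_1+1)\varepsilon^{-1/2}$. Then $|m_1-1|\le C\sqrt\varepsilon\,(m_1+1)$. We may assume that $\varepsilon$ is below a small constant, and then $m_1\in[1/2,2]$. For $k\ge3$, the choice $X=\varepsilon^{-1/(2k)}$ in (S2), combined with (S1), yields
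$$(b_1+1)^{-1}\le C_k\varepsilon^{1-2/k}.$$

By (2.2), $b_2\ge\max(b_1,d/4)\ge(b_1+d)/5$. Since $m_1\ge1/2$, it follows that $b_1(b_1+d)\le\frac52\mu(\mu+d)$, so $b_1\le\frac52\mu$. Taking $k$ large completes the proof. ∎

### S1.2 Proof of Theorem 1

We first check the support of the construction.

**Lemma 1.** *For $p>\delta$, we have $0\le u_p\le\widehat M$, and $u_p$ is the spectral density of a continuous covariance vanishing for $|x|\ge a$.*

*Proof.* The inequalities follow from (4.1). The substitution $1+w=t(1+|z|^2)$ gives
$$u_p(z)=\frac{\widehat M(0)}{D_p}\int_0^1t^{\delta-1}\Psi_p(t\,z\cdot z+t-1)\,dt,$$
which is entire on $\mathbb C^d$. Poisson's integral for $J_p$ shows that $|\Psi_p(w)|\le\Psi_p(0)e^{a|\operatorname{Im}\sqrt w|}$. Apply the inequality $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ to $\zeta=(\sqrt t\,z,i\sqrt{1-t})\in\mathbb C^{d+1}$. It gives $u_p(z)=O(e^{a|\operatorname{Im}z|})$, and the Paley–Wiener–Schwartz theorem applies. ∎

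For the rest of this subsection $\mu\ge1$ and $\Lambda=\Lambda_d(\mu)$. Since $2\le\mu+d\le a^2$, constants and fixed powers of $d$ and $\mu$ can be absorbed into $a^C$.

**Upper bound.** Take $p=\delta+1$ and drop the subscript. If $\varepsilon=1-\int u$, then $\|\widehat{\mathcal{FM}}-\widehat M\|_1\le2\varepsilon$. Let $Z$ have density $\widehat M$. By Fubini's theorem,
$$\varepsilon D=\int_0^\infty(1+w)^{\delta-1}\Psi(w)\Pr(|Z|^2<w)\,dw .$$
The variable $|Z|^2/(1+|Z|^2)$ has the beta law with parameters $(d/2,\nu)$. Markov's inequality for its power $-(d-1)/2$ gives
$$\Pr(|Z|^2<w)\le\frac{B(1/2,\nu)}{B(d/2,\nu)}\Big(\frac w{1+w}\Big)^{(d-1)/2}.$$
Using $J_{\delta+1}(x)^2\le\min(1,x^{2\nu+3})$, we obtain
$$\varepsilon D\le Cd^\nu\int_0^\infty(1+w)^{\nu-1/2}w^{-\nu-3/2}\min\{1,(a^2w)^{\nu+3/2}\}\,dw\le a^C .\tag{S3}$$

It remains to bound $D$ from below. The series for the square of a Bessel function reads $\Psi(w)=\sum_k\varphi(k)(-w)^k/k!$, where
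$$\varphi(s)=\frac{\Gamma(s+\delta+\frac32)\,(a/2)^{2s+2\delta+2}}{\sqrt\pi\,\Gamma(s+\delta+2)\,\Gamma(s+2\delta+3)} .$$
We use the Mellin transform (Prudnikov et al., 1990, 8.4.48.1)
$$\int_0^\infty t^{s-1}{}_1F_2(e_0;e_1,e_2;-t)\,dt=\frac{\Gamma(s)\Gamma(e_0-s)\Gamma(e_1)\Gamma(e_2)}{\Gamma(e_0)\Gamma(e_1-s)\Gamma(e_2-s)},$$
valid for positive parameters and $0<s<\min\{e_0,(e_1+e_2-e_0)/2-1/4\}$. The derivative $\Psi^{(k)}(t)$ is a multiple of ${}_1F_2(k+\delta+\frac32;k+\delta+2,k+2\delta+3;-a^2t/4)$. Hence
$$(-1)^k\int_0^\infty t^{\delta-1}\Psi^{(k)}(t)\,dt=\Gamma(\delta)\varphi(k-\delta).$$

As $t\to\infty$, $\Psi(w+t)=O(t^{-\delta-1})$ locally uniformly in $w\in\mathbb C$. Thus $w\mapsto\int_0^\infty t^{\delta-1}\Psi(w+t)\,dt$ is entire and can be differentiated under the integral. Its Taylor series at $0$, evaluated at $-1$, gives
$$D=\frac{\Gamma(\delta)}{\sqrt\pi}\sum_{k\ge0}\frac{\Gamma(k+\frac32)(a/2)^{2k+2}}{k!\,(k+1)!\,\Gamma(k+\delta+3)} .$$
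Keep only the term $k=\lfloor\mu/2\rfloor$. Bounded shifts in the gamma arguments cost factors $a^{O(1)}$, so Stirling's formula and (2.3) yield
$$D\ge a^{-C}\frac{\Gamma(d/2)(a/2)^\mu}{\Gamma(\mu/2)\Gamma((\mu+d)/2)}\ge a^{-C}e^\mu\Big(\frac d{\mu+d}\Big)^{d/2}=a^{-C}e^\Lambda .$$
Together with (S3), this proves the upper bound.

**Lower bound.** Let $\phi\in\mathcal C_d(a)$ be isotropic, and now put $\varepsilon=\|\widehat\phi-\widehat M\|_1$. For a scalar $z$, define
$$g(z)=\frac{\widehat\phi(z,0,\dots,0)}{\widehat M(0)},\qquad r(z)=z^{d-1}\{g(z)-(1+z^2)^{-\delta}\}.$$
We apply to $g$ a differential operator that annihilates the Matérn density. The result is an entire function that is small on the real line, and we then control it off that line.

*Step 1: pointwise bounds.* In polar coordinates, $\int_{\mathbb R}|r|=B(\nu,d/2)\,\varepsilon\le C\varepsilon$. The entire function $z^{d-1}g(z)$ has exponential type at most $a$ and is integrable on $\mathbb R$. Its Fourier transform therefore vanishes outside $[-a,a]$, and the function and its derivative are $O(e^{a|\operatorname{Im}z|})$.

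In the strip $|\operatorname{Im}z|\le1/2$ we have $|z|^2\le|1+z^2|$, whence
$$|z^{d-1}(1+z^2)^{-\delta}|\le\{\tfrac34+(\operatorname{Re}z)^2\}^{-\nu-1/2}.$$
A contour shift shows that the one-dimensional Fourier transform of $r$ is at most $Ce^{-|t|/2}$ in modulus for $|t|>a$. It is also at most $C\varepsilon$ everywhere. Split the inversion integral at $|t|=4a$ and use $\varepsilon\ge M(a)\ge ce^{-2a}$. This gives
$$|r|+|r'|\le Ca^2\varepsilon\quad\text{on }\mathbb R.\tag{S4}$$

*Step 2: continuation.* The entire function $h=(1+z^2)g'+2\delta zg$ satisfies
$$z^dh=(1+z^2)\{zr'-(d-1)r\}+2\delta z^2r .$$
By (S4), $|z^dh(z)|\le a^C\varepsilon(1+|z|)^3$ on $\mathbb R$. The same identity holds with $z^{d-1}g$ in place of $r$, so $z^dh(z)=O((1+|z|)^3e^{a|\operatorname{Im}z|})$ on $\mathbb C$.

The next estimate adapts the growth bound for weighted polynomials (Saff and Totik, 1997). Put $\lambda=a/d\in[1/a,a]$. Let $\Omega$ be the plane slit along the real rays $|z|\ge1/\lambda$, and let $S=\sqrt{1-\lambda^2z^2}$ be the principal root on $\Omega$. Since
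$$2(\operatorname{Re}S)^2=|1-\lambda^2z^2|+1-\lambda^2\operatorname{Re}z^2\ge2\lambda^2(\operatorname{Im}z)^2,$$
the analytic function
$$H(z)=\frac{h(z)}{(1+S)^3}\Big(\frac{1+S}{\lambda e^S}\Big)^d$$
is bounded on $\Omega$. On the slits, $S$ is imaginary and $|1+S|=\lambda|z|\ge1$, so $|H|\le a^C\varepsilon$ there. By the Phragmén–Lindelöf principle, this bound holds throughout $\Omega$.

*Step 3: integration.* Consider the path from $i$ to $0$ along the imaginary axis, continued to $1/\lambda$ along the real axis. On it, $S$ is real with $0\le S\le\sqrt{1+\lambda^2}$, and
$$(1+z^2)^{d/2}\Big(\frac{\lambda e^S}{1+S}\Big)^d=\Big(\frac{e^S\sqrt{1+\lambda^2-S^2}}{1+S}\Big)^d\le e^\Lambda .\tag{S5}$$
Indeed, the logarithmic derivative of the last bracket is $S/(1+S)-S/(1+\lambda^2-S^2)$. The maximum is therefore attained where $S(1+S)=\lambda^2$, that is, at $S=\mu/d$, and its value gives $e^\Lambda$.

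The function $R=(1+z^2)^\delta g$ vanishes at $i$, and $R'=(1+z^2)^{\delta-1}h$. Step 2 and (S5) give $|R'|\le a^C\varepsilon e^\Lambda(1+z^2)^{\nu-1}$ along the path. Since $\nu>0$, integration yields $|R(1/\lambda)|\le a^C\varepsilon e^\Lambda$. On the other hand, (S4) and the case $S=0$ of (S5) give
$$|R(1/\lambda)-1|=\lambda^{-1}(1+\lambda^{-2})^\nu(1+\lambda^2)^{d/2}|r(1/\lambda)|\le a^C\varepsilon e^\Lambda .$$
Adding the two bounds shows that $1\le a^C\varepsilon e^\Lambda$. ∎

### S1.3 Proof of Proposition 2

We use the following criterion (Stein, 2004; Bevilacqua et al., 2019, equation (7)). If $\phi$ is an isotropic covariance with a spectral density and $\widehat\phi/\widehat M-1$ is square integrable outside a ball, then the Gaussian measures of $\phi$ and $M$ are equivalent on every bounded set.

Fix $a$ and $d$. Every isotropic member of $\mathcal C_d(a)$ is a limit, in spectral $L^1$ norm, of isotropic $C^\infty$ members. To see this, shrink its support slightly, convolve twice with a narrow radial mollifier, and normalize. Let $\phi_0$ be such a smooth member, so that $\widehat\phi_0$ decreases faster than every power. By Lemma 1,
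$$\widehat\phi_p=u_p+\Big(1-\int u_p\Big)\widehat\phi_0$$
defines a member of $\mathcal C_d(a)$. By (4.1), $\widehat\phi_p/\widehat M-1=O(|z|^{2\delta-2p})$, so the criterion applies when $p\ge\delta+d$.

As $p\to\infty$, $\Psi_p(w)/\Psi_p(0)={}_0F_1(;p+1;-a^2w/16)^2\to1$ locally uniformly. Hence $D_p/\Psi_p(0)\to\infty$ and $u_p\to0$ pointwise. Dominated convergence gives $\|\widehat\phi_p-\widehat\phi_0\|_1\le2\int u_p\to0$, which also implies uniform convergence. ∎

### S1.4 Proof of Proposition 3

**Part 1.** Let $\rho,v>0$, and put $s=2v\rho/a$, $t=va/(2\rho)$ and $m=e^{\operatorname{arcsinh}v}$. With $\Delta$ the Laplacian, consider the Mehler-type operator
$$A=e^{-s|x|^2/2}\,e^{t\Delta}\,e^{-s|x|^2/2}$$
on $L^2(\mathbb R^d)$. It has a positive symmetric kernel. For $b=(m^2-1)/(4t)$, we have $e^{t\Delta}e^{-b|x|^2}=m^{-d}e^{-b|x|^2/m^2}$ and $b-b/m^2=s$. Thus $e^{-(b-s/2)|x|^2}$ is a positive eigenfunction of $A$ with eigenvalue $m^{-d}$, and Schur's test gives $\|A\|\le m^{-d}$.

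Let $\mathcal F$ be the unitary Fourier transform. If $g\in L^2$ vanishes for $|x|>a/2$, then
$$\int_{|z|\le\rho}|\mathcal Fg|^2\le e^{t\rho^2}\langle g,e^{t\Delta}g\rangle\le e^{t\rho^2+sa^2/4}m^{-d}\|g\|_2^2=e^{a\rho v-d\operatorname{arcsinh}v}\|g\|_2^2 .\tag{S6}$$

Rudin (1970) proved that a radial $C^\infty$ positive definite function supported in the open ball of radius $a$ is a uniformly convergent sum $\sum_kg_k*\tilde g_k$. Here $\tilde g(x)=\overline{g(-x)}$, and each $g_k\in L^2$ is supported in the ball of radius $a/2$; see also Ehm et al. (2004). The spectral density of the sum is $\sum_k|\mathcal Fg_k|^2$. Summing (S6) gives
$$\int_{|z|\le\rho}\widehat\phi\le e^{a\rho v-d\operatorname{arcsinh}v}\phi(0)$$
for such functions. Rotational averaging and mollification, with radii decreasing to $a$, extend the inequality to $\mathcal C_d(a)$.

The set $\{T(z)\ge(1+\eta)N\}$ is the ball with $a\rho=d/\sqrt{1+\eta}$. It suffices to choose $v$ so small that $\operatorname{arcsinh}v>v/\sqrt{1+\eta}$.

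**Part 2.** Let $T\le N/(1+\eta)$. The function $g(x)=(\pi T)^{-d/4}e^{-|x|^2/(2T)}$ has unit $L^2$ norm, and $g*g=e^{-|x|^2/(4T)}$. Let $g_1$ be its restriction to $|x|\le a/2$, normalized in $L^2$. Then $g_1*g_1\in\mathcal C_d(a)$, and
$$\big\||\mathcal Fg|^2-|\mathcal Fg_1|^2\big\|_1\le2\|g-g_1\|_2\le2\big[2\Pr\{\chi_d^2>(1+\eta)d\}\big]^{1/2}\le3e^{-c_\eta d}$$
by Chernoff's bound. Integrating with respect to $G$ finishes the proof. ∎

### S1.5 Proof of Theorem 2

If $Z$ has density $\widehat M$, then $T(Z)$ has density
$$f_d(T)=\frac{\Gamma(\delta)}{\Gamma(\nu)\Gamma(d/2)(d/2)^\nu}\,T^{\nu-1}(1+2T/d)^{-\delta}.$$
As $d\to\infty$, $f_d\to f$ pointwise and hence in $L^1$. If also $N\to\infty$ and $N/d\to0$, then, for each fixed $A>0$,
$$f_d(T)=f(T)e^{o(N)}\quad\text{uniformly on }(0,AN].\tag{S7}$$

Apply Proposition 3, taking for $G$ the law $F$ conditioned on $(0,N/(1+\eta)]$. We obtain
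$$2\int_{(1+\eta)N}^\infty f_d-2e^{-c_\eta d}\le E_1(a,d)\le2\int_{N/(1+\eta)}^\infty f+3e^{-c_\eta d}.$$
Part 1 follows by letting $d\to\infty$ and then $\eta\to0$. In part 2, the terms $e^{-c_\eta d}$ are negligible because $d/N\to\infty$. By (S7), the two bounds give $e^{-(1+\eta)N+o(N)}\le E_1\le e^{-N/(1+\eta)+o(N)}$, and we again let $\eta\to0$.

For $t>0$, the function $e^{-t/T(z)}=e^{-2t|z|^2/d}$ is the characteristic function of a Gaussian probability measure. Integrating $M-\phi$ against that measure gives
$$\Big|\int e^{-t/T(z)}\{\widehat M(z)-\widehat\phi(z)\}\,dz\Big|\le\|M-\phi\|_\infty .\tag{S8}$$
In part 3 we have $N\to0$. By Proposition 3 with $\eta=1$, the contribution of $\widehat\phi$ to (S8) is at most $e^{-t/(2N)}+e^{-cd}\to0$, uniformly over $\mathcal C_d(a)$. The contribution of $\widehat M$ tends to $M(2\sqrt t)$. Letting $t\to0$ gives $\liminf E_\infty\ge1$. Any nonnegative member of $\mathcal C_d(a)$ shows that $E_\infty\le1$. ∎

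### S1.6 Proof of Theorem 3

Let $\omega\ge1$ and $K=K_{i\omega}$. This function is real on $(0,\infty)$ and solves $x(xK')'=(x^2-\omega^2)K$. Put
$$Q(x)=\sqrt{2x/\pi}\;e^xK(x).$$
We use two standard estimates, both valid for $|\arg x|\le\pi$. As $x\to0$, for a real constant $\vartheta$,
$$K(x)=\Big(\frac\pi{\omega\sinh\pi\omega}\Big)^{1/2}\cos(\omega\log x+\vartheta)+O_\omega(|x|^2),\tag{S9}$$
and this expansion may be differentiated (DLMF 10.25.2 and 10.27.4). The error bound for the expansion at infinity (DLMF 10.40.10–12) is
$$|Q(x)-1|\le\xi e^\xi,\qquad\xi=\frac{\pi(\omega^2+1/4)}{2|x|}.\tag{S10}$$

Two lemmas precede the proof. The first collects classical properties of $K$, with proofs for completeness.

**Lemma 2.**

1. *In the half-plane $\operatorname{Re}x\ge0$, $x\neq0$, we have $|Q(x)|\le1$.*
2. *The zeros of $K$ in this set are simple and lie in $(0,\omega)$.*
3. *The function $V(x)=\int_x^\infty2sK(s)^2ds$ satisfies $V(0)=\pi\omega/\sinh\pi\omega$ and $V(x)\le\frac\pi2e^{-2x}$. For $0\le x<\omega$, it satisfies $V(x)\ge V(0)(1-x^2/\omega^2)$.*

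*Proof.* (1) For $y>0$, the function $v(y)=e^{-iy}Q(iy)$ solves $v''+qv=0$, where $q=1+(\omega^2+1/4)/y^2$. At infinity, $v\sim e^{-iy}$ and $v'\sim-ie^{-iy}$. Let $v_0=\operatorname{Re}(e^{i\theta}v)$ with $\theta$ real. Since $q$ decreases, $v_0^2+v_0'^2/q$ increases to its limit $1$. As $\theta$ is arbitrary, $|v|\le1$. By conjugation, $|Q|\le1$ on the whole imaginary axis. Moreover, $Q\to0$ at zero and $Q\to1$ at infinity, so the maximum principle applies.

(2) The solutions $v$ and $\bar v$ are independent, so $K$ has no imaginary zero. Suppose $K(x_0)=0$ with $\operatorname{Re}x_0>0$, and put $Y(t)=K(x_0t)$. Multiplying the differential equation by $\bar Y$ and integrating gives
$$x_0^2\int_1^\infty t|Y|^2dt=\omega^2\int_1^\infty\frac{|Y|^2}t\,dt-\int_1^\infty t|Y'|^2dt .$$
Hence $x_0^2$ is real and smaller than $\omega^2$. Simplicity follows from uniqueness for the differential equation.

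(3) We have $V=(xK')^2+(\omega^2-x^2)K^2$, because both sides have derivative $-2xK^2$ and vanish at infinity. The value $V(0)$ follows from (S9), and the upper bound from part 1. For $x<\omega$, the identity gives $V'\ge-2xV/(\omega^2-x^2)$. Thus $V/(\omega^2-x^2)$ is non-decreasing. ∎

The second lemma constructs a positive quadrature rule for the gamma law. It uses the classical contour representation of quadrature errors, which Ogata (2005) applied to the zeros of $J_p$.

**Lemma 3.** *For $\omega\ge1$, there is a probability measure $G$ on $(0,2\omega)$ such that $\|M_G-M\|_\infty\le C\omega^{2\nu}e^{-\pi\omega}$.*

*Proof.* Let $x_j$ be the positive zeros of $K$, of which there are infinitely many by (S9). Define
$$G_0=\sum_j\frac{2\pi^2f(2x_j)}{x_jK'(x_j)^2\cosh\pi\omega}\,\boldsymbol\delta_{2x_j},$$
where $\boldsymbol\delta_T$ is the unit mass at $T$. Let $U=\frac\pi2(I_{i\omega}+I_{-i\omega})/K$. The Wronskian $KI_{\pm i\omega}'-K'I_{\pm i\omega}=1/x$ shows that $U$ has residue $-\pi/\{x_jK'(x_j)^2\}$ at $x_j$. The connection formulas (DLMF 10.27.4 and 10.34.2) give
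$$W_\pm(x):=\frac{K(e^{\mp i\pi}x)}{K(x)}=\cosh\pi\omega\pm iU(x).$$

Fix $t\ge0$ and put $\chi(x)=2f(2x)e^{-t/(2x)}$, continued analytically. For $\operatorname{Re}x\ge0$, we have $|\chi(x)|\le C|x|^{\nu-1}|e^{-2x}|$.

Let $R=10\omega^2$, and take a small $r>0$ with $\omega\log r+\vartheta\in\pi\mathbb Z$. Denote by $\mathcal L_+$ and $\mathcal L_-$ the upper and lower halves of the positively oriented boundary of $\{r<|x|<R,\ \operatorname{Re}x>0\}$. Cauchy's theorem gives $\int_{\mathcal L_\pm}\chi=\mp\int_r^R\chi$. By Lemma 2(2) and the residue theorem,
$$\int_{\mathcal L_+}\chi W_+-\int_{\mathcal L_-}\chi W_-=2\pi^2\sum_{x_j>r}\frac{\chi(x_j)}{x_jK'(x_j)^2}-2\cosh(\pi\omega)\int_r^R\chi .\tag{S11}$$

By symmetry, it is enough to bound the integral over $\mathcal L_+$, which has three parts.

- On the imaginary axis, $e^{-i\pi}x=\bar x$, so $|e^{-2x}W_+|=1$.
- On $|x|=R$, (S10) gives $|e^{-2x}W_+|=|Q(e^{-i\pi}x)/Q(x)|\le2$.
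- On $|x|=r$, the cosine in (S9) has modulus $\cosh(\omega\arg x)\ge1$. Hence $W_+=O_\omega(1)$, and this arc contributes $O_\omega(r^\nu)$.

Divide (S11) by $2\cosh\pi\omega$ and let $r\to0$ through the admissible values. The terms of the sum are positive, so monotone convergence gives
$$\Big|\int e^{-t/T}G_0(dT)-\int_0^{2R}e^{-t/T}f(T)\,dT\Big|\le CR^\nu e^{-\pi\omega},$$
uniformly in $t\ge0$. The gamma mass beyond $2R$ is at most $Ce^{-\pi\omega}$. The case $t=0$ controls the total mass of $G_0$, so normalizing $G_0$ at most doubles the error. Taking $t=|x|^2/4$ for $x\in\mathbb R^d$ proves the lemma. ∎

Under the assumptions of Theorem 3, $N\to\infty$ and $d/N\to\infty$. We must show that $N^{-1}\log E_\infty\to-\pi/2$. Fix $\eta\in(0,1)$.

**Upper bound.** Lemma 3 with $2\omega=N/(1+\eta)$ and Proposition 3(2) give
$$E_\infty\le CN^{2\nu}\exp\Big\{-\frac{\pi N}{2(1+\eta)}\Big\}+3e^{-c_\eta d}.$$
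Since $\eta$ is arbitrary, $\limsup N^{-1}\log E_\infty\le-\pi/2$.

**Lower bound.** We construct a test function that is nonpositive at the scales available to $\phi$ and has a positive Matérn integral. Put $N_j=(1+j\eta)N$ for $j=1,2,3$, and let $\omega=N_3/2$, $k=\lceil\eta N\rceil$ and $\varrho(\tau)=\tau/(\tau+N)$. Define
$$P(\tau)=\frac{\tau-N_1}{\tau+N_1}\,\varrho(\tau)^kQ(\tau/2)^2 .$$

By Lemma 2(1), $|P(1/\zeta)|\le|1+N\zeta|^{-k}\le|1+\zeta|^{-1}$ for $\operatorname{Re}\zeta>0$. The Paley–Wiener theorem for the half-plane gives
$$P(1/\zeta)=\int_0^\infty e^{-t\zeta}\psi(t)\,dt,\qquad\|\psi\|_2^2\le\tfrac12 .$$
Define $\tau(z)$ by $1/\tau(z)=1/T(z)+N^{-2}$. For every $\phi\in\mathcal C_d(a)$, (S8) and the Cauchy–Schwarz inequality yield
$$\int P(\tau(z))\{\widehat M(z)-\widehat\phi(z)\}\,dz\le\|M-\phi\|_\infty\int_0^\infty e^{-t/N^2}|\psi(t)|\,dt\le\frac N2\|M-\phi\|_\infty .\tag{S12}$$
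We have $P\le0$ on $(0,N_1]$, $0\le P\le1$ on $[N_1,\infty)$, and $\tau(z)\le T(z)$. Proposition 3(1) therefore gives
$$\int P(\tau(z))\widehat\phi(z)\,dz\le e^{-c_\eta d}.\tag{S13}$$

It remains to bound the Matérn integral. For $\tau\le8N$, we have $T-\tau=O(1)$, $T/\tau\to1$ uniformly, and $dT/d\tau=(T/\tau)^2$. By (S7), the density of $\tau(Z)$ is thus $f(\tau)e^{o(N)}$, uniformly on $(0,8N]$. Moreover,
$$f(\tau)Q(\tau/2)^2=\frac{\tau^{\nu-1}}{\pi\Gamma(\nu)}\;\tau K(\tau/2)^2,\qquad\int_s^\infty\tau K(\tau/2)^2d\tau=2V(s/2).$$

On $(0,N_1]$ we have $\tau^{\nu-1}\varrho(\tau)^k\le N_1^\nu N^{-1}\varrho(N_1)^{k-1}$. The negative part of $\int P(\tau(z))\widehat M(z)\,dz$ is therefore at most
$$e^{o(N)}\varrho(N_1)^kV(0).$$
On $[N_2,8N]$, the first factor of $P$ is at least $\eta/10$. The positive part is therefore at least
$$e^{-o(N)}\varrho(N_2)^k\{V(N_2/2)-V(4N)\}.$$

By Lemma 2(3), $V(N_2/2)\ge c_\eta V(0)$ and $V(0)=e^{-\pi N_3/2+o(N)}$. Also $V(4N)\le\frac\pi2e^{-8N}=o(V(0))$, because $N_3\le4N$. The ratio $\varrho(N_2)/\varrho(N_1)$ exceeds one and depends only on $\eta$, so the positive part dominates the negative part by a factor exponential in $N$. Since $\varrho(N_2)\ge1/2$,
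$$\int P(\tau(z))\widehat M(z)\,dz\ge\exp\Big\{-\frac\pi2(1+3\eta)N-\eta N\log2-o(N)\Big\}.\tag{S14}$$

The bound (S13) is negligible compared with (S14), and neither depends on $\phi$. Inserting them into (S12) and letting $\eta\to0$ gives $\liminf N^{-1}\log E_\infty\ge-\pi/2$. ∎

### S1.7 Proofs of Theorem 4 and Remark 1

Every sequence of pairs $(\mu,d)$ with $\mu\to\infty$ has a subsequence of one of the following two kinds.

- If $\mu/d\to0$, Theorems 2 and 3 give $-\log E_1\sim\mu/2\sim\Lambda_d(\mu)$ and $-\log E_\infty\sim\pi\mu/4$.
- If $\mu/d$ is bounded away from zero, then $a=O(\mu)$. Theorem 1 gives $-\log E_1\sim\Lambda_d(\mu)$, and (3.1) gives $-\log E_\infty\le(1+o(1))a=O(\mu)$.

Arguing by contradiction along subsequences and using $E_\infty\le E_1$, we conclude that, uniformly in $d$,
$$-\log E_1\sim\Lambda_d(\mu)\ \text{ as }\mu\to\infty,\qquad\mu/3\le-\log E_\infty\le C\mu\ \text{ for large }\mu .$$
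If $\mu/d\to\infty$, then $a\sim\mu\sim\Lambda_d(\mu)$, so (3.1) also gives $-\log E_\infty\sim\mu$.

The errors are non-increasing in $\mu$, and $1/2\le\Lambda_d'\le1$. Multiplying $\mu$ by $\theta\ge1$ multiplies $a$ by at most $\theta$. Evaluating $E_1$ at $\mu=(1\pm\eta)\mu_L$ and letting $\eta\to0$ therefore proves part 1. Evaluating $E_\infty$ at $\mu=L/(2C)$ and $\mu=3L$ proves part 2.

For part 3, $\mu_L\sim2L$ when $L/d\to0$, and $\mu_L\sim L$ when $L/d\to\infty$. This gives the claims for $a_1$. Those for $a_\infty$ follow by evaluating $E_\infty$ at $\mu=(1\pm\eta)4L/\pi$ and at $\mu=(1\pm\eta)L$, respectively.

For Remark 1, suppose that $\{\phi\ne0\}$ has volume at most that of a ball of radius $a$. This set cannot contain a larger ball, so $\|\phi-M\|_\infty\ge M(a)$. Since $|\phi|\le1$, the density $\widehat\phi$ is at most $(2\pi)^{-d}$ times that volume. Hence
$$\int_{|z|\le\rho}\widehat\phi\le\frac{(a\rho/2)^d}{\Gamma(d/2+1)^2}\le\Big(\frac{ea\rho}d\Big)^d,$$
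which gives the conclusion of Proposition 3(1) with $ea$ in place of $a$. The lower bound in Theorem 3 uses the support only through that conclusion, so it holds with the same replacement. The subsequence argument above then gives $\|\phi-M\|_\infty\ge e^{-C\mu}$ for large $\mu$, uniformly in $d$, and part 2 follows as before. ∎
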